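# The Minimax Exponent of the Wasserstein Transform Depends on the Density Bounds in Dimension $d\ge5$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the stability theorem for the Wasserstein transform can be improved when the perturbation comes from sampling. We consider one iteration with local truncations at a fixed scale, for Euclidean data in dimension $d\ge5$. Under the doubling condition of that theorem, the transform of $n$ samples has expected uniform error $O(n^{-2/d})$. For densities on the unit cube with values in $[1/K,K]$, the error is $O(n^{-2/d-c_dK^{-4(d-1)}})$, while for large $K$ every estimator has worst-case error $\Omega(n^{-2/d-26K^{-1/(5d)}})$. Thus $2/d$ is the best exponent valid for all doubling measures, and the bounds on the density change the minimax exponent itself.

## 1. Introduction

Optimal transport (OT) costs are hard to estimate from samples. In $\mathbb R^d$ with $d\ge3$, the empirical measure of $n$ points typically lies at Wasserstein distance of order $n^{-1/d}$ from its source (Dudley, 1969). Up to logarithms, no estimator of the distance between two unknown measures has a better worst-case rate (Liang, 2019; Niles-Weed & Rigollet, 2022).

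The Wasserstein transform (WT) of Mémoli, Smith and Wan (2019), developed further by Jin et al., replaces the distance between two data points by the Wasserstein distance between their $\varepsilon$-neighborhoods. It extends mean shift (MS) to metric spaces. Their stability theorem bounds the change in the transformed distance by a multiple of $\sqrt{d_{W,1}(\alpha,\beta)}$, for doubling measures $\alpha,\beta$. Empirical measures do not satisfy the doubling condition, and a formal application would give only $n^{-1/(2d)}$. For a fixed pair of points, the triangle inequality gives $n^{-1/d}$.

We show that for Euclidean doubling measures, with $d\ge5$ and $\varepsilon$ fixed, the expected error is $O(n^{-2/d})$ uniformly over all pairs of points. Our main result concerns the limit of such improvements. Let $\mathcal R_n(K)$ be the minimax uniform error over densities on $[0,1]^d$ with values in $[1/K,K]$. For $K\ge K_0(d)$ and large $n$,

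$$c\,n^{-\frac2d-26K^{-1/(5d)}}\ \le\ \mathcal R_n(K)\ \le\ C\,n^{-\frac2d-c_dK^{-4(d-1)}}. \tag{1}$$

The upper bound holds for every $K\ge1$, and the WT of the sample satisfies it. Density bounds usually affect only the constant in a rate. Here the exponent exceeds $2/d$ for every $K$ and tends to $2/d$ at a polynomial speed. We know of no earlier result of this kind for OT costs.

The reason is geometric. The positive and negative parts of the difference of two localized measures lie on opposite sides of a sphere. The sampling error is controlled by the mass that crosses this sphere along short transport rays. We prove that short rays are polynomially rare, with a power depending on $K$. For the lower bound, we build densities that shield a Cantor-like subset of the sphere from long rays.

The closest statistical result is the rate $n^{-2/d}$ of Manole & Niles-Weed (2024) for measures with disjoint compact supports. It applies to a fixed pair of disjoint neighborhoods, but not to overlapping ones. Their minimax lower bound is over unrestricted measures, and Kato & Wang (2026) treat classes defined by a lower bound on the Wasserstein distance. Hundrieser et al. (2024) suggest that fast rates may persist when the optimal plan neglects the singularities of the cost. Proposition 4.5 is a quantitative statement of this type. Its proof uses their observation that $c$-transforms do not increase covering numbers, and splits an optimal plan as in Staudt & Hundrieser (2023).

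Our estimate on short rays is an analogue of the $W^{2,\epsilon}$ estimate of Lin (1986) for elliptic equations, whose exponent also degenerates with the ellipticity ratio (Armstrong et al., 2012). Like Mooney (2018), we use a global argument with no covering lemma. The last step of the lower bound is the moment matching method of Lepski et al. (1999).

## 2. Optimal Transport Concepts

For a compactly supported finite signed measure $\rho$ on $\mathbb R^d$, or its density, put

$$\|\rho\|:=\sup\Big\{\int\varphi\,d\rho:\ \varphi\text{ is 1-Lipschitz},\ \varphi(0)=0\Big\}.$$

For measures on $[0,1]^d$, this seminorm is at most $\sqrt d$ times the total variation.

**Remark 2.1 (Duality).** If $\rho$ has total mass zero, then $\|\rho\|$ is the least cost $\int|z-z'|\,d\pi$ of a coupling $\pi$ of $\rho^+$ and $\rho^-$ (Villani, 2003). In particular $d_{W,1}(\mu,\nu)=\|\mu-\nu\|$. We call a minimizing $\pi$ an *optimal plan* and a maximizing $\varphi$ a *potential*. Given a potential, a coupling is optimal exactly when $\varphi(z)-\varphi(z')=|z-z'|$ almost everywhere.

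We use the following Euclidean case of the needle decomposition.

**Theorem 2.2 (Theorems 1.4 and 1.5 of Klartag, 2017).** *Let $g$ be integrable on $(0,1)^d$ with $\int g=0$, and let $\varphi$ be a potential for $g$. There are disjoint open segments $I_q$, called needles, along which $\varphi$ is affine with slope of absolute value 1, such that $g=0$ a.e. outside their union. On the union, Lebesgue measure disintegrates as $\int h_q\,\mathcal H^1|_{I_q}\,dq$ for some measure $dq$. For a.e. $q$, the function $h_q^{1/(d-1)}$ is positive and concave, and $\int_{I_q}g\,h_q=0$.*

**Remark 2.3 (Maximum and average).** If $h^{1/(d-1)}$ is nonnegative and concave on an interval, then $\sup h$ is at most $d$ times the average of $h$. This follows by comparing $h^{1/(d-1)}$ with a tent function.

## 3. The Wasserstein Transform of a Sample

### 3.1. Local Truncations

Throughout, $d\ge5$, the scale $\varepsilon\in(0,1/4]$ is fixed, and $X\subset[0,1]^d$ is compact. Write $B(x,r)$ for the closed Euclidean ball and $B_x:=B(x,\varepsilon)$. For a probability measure $\alpha$ on $X$, the localized measures and the WT are

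$$m_\alpha(x):=\frac{\alpha|_{B_x}}{\alpha(B_x)},\qquad d^{(\varepsilon)}_\alpha(x,y):=d_{W,1}\big(m_\alpha(x),m_\alpha(y)\big).$$

We set $m_\alpha(x)=\delta_x$ if $\alpha(B_x)=0$. Let $\alpha_n$ be the empirical measure of $n$ independent samples from $\alpha$, and let

$$\mathrm{Err}_n(\alpha):=\mathbb E\sup_{x,y\in X}\big|d^{(\varepsilon)}_{\alpha_n}(x,y)-d^{(\varepsilon)}_\alpha(x,y)\big|.$$

**Remark 3.1 (All transport crosses a sphere).** Order $x,y$ so that $0<\alpha(B_x)\le\alpha(B_y)$. Then

$$m_\alpha(x)-m_\alpha(y)=w\,\alpha,\qquad w:=\frac{1_{B_x}}{\alpha(B_x)}-\frac{1_{B_y}}{\alpha(B_y)}.$$

The function $w$ is nonnegative on $B_x$, negative on $B_y\setminus B_x$, and zero elsewhere. So every plan for $w\alpha$ moves all its mass across $\partial B_x$. We always order pairs in this way.

### 3.2. Doubling Measures and Bounded Densities

Following Mémoli et al. (2019), a measure $\alpha$ with support $X$ is *$\Lambda$-doubling* if $\alpha(B(x,r_1))\le(r_1/r_2)^\Lambda\alpha(B(x,r_2))$ for all $x\in X$ and $r_1\ge r_2>0$. This gives, for $x\in X$ and $s>0$,

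$$\alpha(B_x)\ge c,\qquad \alpha\big(B(x,\varepsilon+s)\setminus B(x,\varepsilon-s)\big)\le Cs, \tag{2}$$

with positive constants depending on $d,\varepsilon,\Lambda$.

Let $\mathcal P_K$ be the set of probability measures on $X=[0,1]^d$ with density in $[1/K,K]$. Define

$$\mathcal R_n(K):=\inf_{\widehat d}\ \sup_{\alpha\in\mathcal P_K}\mathbb E\sup_{x,y\in X}\big|\widehat d(x,y)-d^{(\varepsilon)}_\alpha(x,y)\big|,$$

where $\widehat d$ ranges over all estimators based on $n$ samples.

**Remark 3.2 (Bounded densities are doubling).** Let $\alpha\in\mathcal P_K$, let $V(r)=\alpha(B(x,r))$, and let $S(r)$ be the area of $X\cap\partial B(x,r)$. Then $V'\le KS$ a.e., and $V\ge rS/(dK)$ by convexity of $X$. Integrating $V'/V\le dK^2/r$ shows that $\alpha$ is $dK^2$-doubling.

## 4. Stability Under Sampling

This section proves the upper bounds.

**Setup and assumptions.** The constants $c,C>0$ may depend on $d$, $\varepsilon$, and the parameters in the statement being proved. They do not otherwise depend on $\alpha$, and never depend on $n,x,y$.

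**Theorem 4.1 (Doubling measures).** *If $\alpha$ is $\Lambda$-doubling, then $\mathrm{Err}_n(\alpha)\le Cn^{-2/d}$.*

**Theorem 4.2 (Bounded densities).** *There is $c_d>0$, depending only on $d$, such that for all $K\ge1$ and $\alpha\in\mathcal P_K$,*

$$\mathrm{Err}_n(\alpha)\le C\,n^{-2/d-c_dK^{-4(d-1)}}.$$

**Remark 4.3 (Comparison with the size of the perturbation).** For $\alpha\in\mathcal P_K$, any $n$ balls of radius $cn^{-1/d}$ cover at most half the mass, so $d_{W,1}(\alpha_n,\alpha)\ge cn^{-1/d}/2$. The expected error of the WT is therefore of smaller order than the *square* of $d_{W,1}(\alpha_n,\alpha)$.

**Remark 4.4 (Comparison with mean shift).** One step of MS sends $x$ to $\mathrm{mean}(m_\alpha(x))$. For doubling $\alpha$, its expected uniform sampling error is $O(\sqrt{\log n/n})$. This follows from the net argument in Section 4.1, with Hoeffding's inequality applied also to $\int_{B_x}z\,d\alpha_n$. By (1), the WT has no such dimension-free rate.

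Both theorems rest on the next proposition.

**Proposition 4.5 (Short transport controls the error).** *Let $\alpha$ be $\Lambda$-doubling and $1\le\gamma\le1+\frac1{2d}$. Suppose that for all $x,y\in X$ there is an optimal plan $\pi$ for $w\alpha$ with*

$$\pi\{|z-z'|\le s\}\le C_0s^\gamma\quad\text{for all }s>0. \tag{3}$$

*Then $\mathrm{Err}_n(\alpha)\le Cn^{-(1+\gamma)/(d-1+\gamma)}$.*

**Proposition 4.6 (Short rays are rare).** *Let $\Gamma:=d(1+2^dK^4)$ and $p:=\frac12\Gamma^{1-d}$. Every $\alpha\in\mathcal P_K$ satisfies (3) with $\gamma=1+p/2$ and $C_0=C_0(d,\varepsilon,K)$.*

*Proof of Theorem 4.1.* By Remark 3.1, a transported pair with $|z-z'|\le s$ has $z'\in B(x,\varepsilon+s)\setminus B_x$. So (2) gives (3) with $\gamma=1$. ∎

*Proof of Theorem 4.2.* Remark 3.2 and the two propositions give the exponent $\frac{2+p/2}{d+p/2}\ge\frac2d+\frac p{4d}$. ∎

### 4.1. The Proof of Proposition 4.5

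Write $\mathcal N(\mathcal F,\eta)$ for the covering number of $\mathcal F$ in the uniform norm. We use the theorem of Bronshtein (1976): a uniformly bounded, uniformly Lipschitz family of convex functions on a cube in $\mathbb R^k$ has $\log\mathcal N\le C\eta^{-k/2}$.

**Lemma 4.7.** *Let $Q,Q'$ be compact convex sets with $\mathrm{dist}(Q,Q')\ge s/4$ and $\mathrm{diam}(Q\cup Q')\le2s$, and let $z_0\in Q$. There is a family $\mathcal F$ of functions on $Q\cup Q'$, bounded by $Cs$, such that:*

1. *$F(z)-F(z')\le|z-z'|$ for $F\in\mathcal F$, $z\in Q$, $z'\in Q'$;*
2. *for each 1-Lipschitz $\varphi$ with $\varphi(z_0)=0$, some $F\in\mathcal F$ has $F\ge\varphi$ on $Q$ and $F\le\varphi$ on $Q'$;*
3. *$\log\mathcal N(\mathcal F,\eta)\le C(s/\eta)^{(d-1)/2}$.*

*Proof.* Rescale so that $s=1$. Take a separating hyperplane at distance at least $1/8$ from both sets. In it, take a cube $P$ of bounded size that meets every segment from $Q$ to $Q'$. For each $\varphi$ as in item 2, set $g(\xi):=\max_{z\in Q}(\varphi(z)-|z-\xi|)$ for $\xi\in P$, and define

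$$F(z):=\min_{\xi\in P}\big(g(\xi)+|z-\xi|\big)\ \text{ on }Q,\qquad F(z'):=\max_{\xi\in P}\big(g(\xi)-|z'-\xi|\big)\ \text{ on }Q'.$$

Taking $\xi\in[z,z']$ gives item 1. Item 2 follows from $\varphi(z)-|z-\xi|\le g(\xi)\le\varphi(\xi)$. The functions $g$ are bounded and 1-Lipschitz, and $g+4|\cdot|^2$ is convex on $P$. The map $g\mapsto F$ does not increase uniform distances, so Bronshtein's theorem gives item 3. ∎

Put $t:=n^{-1/(d-1+\gamma)}$ and $\kappa:=4/(2d-1)$. Our assumptions on $d$ and $\gamma$ give

$$\frac{1+\gamma}{d-1+\gamma}<\kappa<\min\Big\{\frac12,\frac2{d-1}\Big\}. \tag{4}$$

**Claim 1.** *For each pair $x,y$, we have $0\le\mathbb E\|w\alpha_n\|-\|w\alpha\|\le Ct^{1+\gamma}$.*

*Proof of Claim 1.* The first inequality is Jensen's. For the second, take nested grids $\mathcal D_s$ of half-open cubes of diameter $s/8$, for $s=t,2t,4t,\dots$. Stop when one cube contains $[0,1]^d$.

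Assign a pair $(z,z')$ to scale $t$ if $|z-z'|\le t$, and to scale $s>t$ if $s/2<|z-z'|\le s$. Split $\pi$ into nonzero pieces $\pi_j$ according to the scale $s$ and the cubes $Q_j,Q_j'\in\mathcal D_s$ containing $z,z'$. Let $m_j$ be the mass of $\pi_j$, and let $J_s$ index the pieces of scale $s$. For $j\in J_s$, the cube $Q_j$ is within $s$ of both $\partial B_x$ and $Q_j'$. Hence

$$|J_s|\le Cs^{1-d},\qquad\sum_{j\in J_s}m_j\le C_0s^\gamma. \tag{5}$$

Write the difference of the marginals of $\pi_j$ as $w_j\alpha$. Then $\sum w_j=w$, $\sum|w_j|=|w|\le C$, and $\int|w_j|\,d\alpha=2m_j$. Let $z_j$ be the center of $Q_j$, and put $e_j:=\int w_j\,d\alpha_n$. For any test function $\varphi$,

$$\int\varphi w\,d\alpha_n=\sum_j\int(\varphi-\varphi(z_j))\,w_j\,d\alpha_n+\sum_j\varphi(z_j)e_j. \tag{6}$$

*The first sum.* The terms of scale $t$ total at most $2t\sum_{J_t}\int|w_j|\,d\alpha_n$, which has expectation at most $Ct^{1+\gamma}$. At a scale $s>t$, apply Lemma 4.7 to the closures of $Q_j,Q_j'$. The $j$th term is at most

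$$\int|z-z'|\,d\pi_j+Z_j,\qquad Z_j:=\sup_{F\in\mathcal F}\Big|\int Fw_j\,d(\alpha_n-\alpha)\Big|.$$

The costs sum to at most $\|w\alpha\|$. Since $\int w_j^2\,d\alpha\le Cm_j$, Dudley's chaining bound and (4) give, for $0<\eta\le s$,

$$\mathbb EZ_j\le C\eta m_j+C\sqrt{m_j/n}\int_\eta^{Cs}(s/u)^{1/(2\kappa)}\,du.$$

If $nm_j\ge1$, take $\eta=s(nm_j)^{-\kappa}$ to get $\mathbb EZ_j\le Csm_j(nm_j)^{-\kappa}$. If $nm_j<1$, the same bound follows from $\mathbb EZ_j\le Csm_j$. Hölder's inequality and (5) now yield

$$\sum_{j\in J_s}\mathbb EZ_j\le Cs^{1+\gamma}\big(ns^{d-1+\gamma}\big)^{-\kappa}. \tag{7}$$

*The second sum.* Fix $s\ge t$, and telescope $\varphi(z_j)$ along the centers of the ancestors of $Q_j$. This gives

$$\sum_{j\in J_s}\varphi(z_j)e_j\le C\sum_{s'\ge s}s'\sum_{P\in\mathcal D_{s'}}\Big|\sum_{j\in J_s,\,Q_j\subset P}e_j\Big|.$$

Each innermost sum has mean zero and variance at most $C/n$ times the sum of the corresponding $m_j$. At most $C(s')^{1-d}$ cubes $P$ contribute at scale $s'$. By Cauchy–Schwarz, the right side has expectation at most

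$$C\sum_{s'\ge s}s'\sqrt{(s')^{1-d}s^\gamma/n}\le Cs^{1+\gamma}\big(ns^{d-1+\gamma}\big)^{-1/2}.$$

Since $ns^{d-1+\gamma}\ge1$, this is bounded by the right side of (7).

All these bounds are uniform in $\varphi$. By (4), the right side of (7) decreases geometrically along the scales, so its sum is at most $Ct^{1+\gamma}$. ∎

It remains to pass to the supremum over pairs. Take a $1/n$-net of $X$ with at most $Cn^d$ points. Changing one sample changes $\|w\alpha_n\|$ by at most $C/n$. By (2) and the inequalities of McDiarmid and Hoeffding, with probability at least $1-1/n$ the quantities

$$\big|\|w\alpha_n\|-\mathbb E\|w\alpha_n\|\big|,\qquad|\alpha_n(B_x)-\alpha(B_x)|,\qquad\alpha_n\big(B(x,\varepsilon+\tfrac1n)\setminus B(x,\varepsilon-\tfrac1n)\big)$$

are at most $\eta_n:=C\sqrt{\log n/n}$ for all net points $x,y$.

On this event and for large $n$, the measures $m_{\alpha_n}(x)-m_{\alpha_n}(y)$ and $w\alpha_n$ differ by at most $C\eta_n$ in total variation. Replacing any point of $X$ by its nearest net point changes $m_\alpha$ and $m_{\alpha_n}$ by at most $C\eta_n$ in total variation. Off the event, the error is at most $\sqrt d$. Thus $\mathrm{Err}_n(\alpha)\le Ct^{1+\gamma}+C\eta_n\le Ct^{1+\gamma}$, by (4). ∎

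### 4.2. The Proof of Proposition 4.6

Let $r:=|x-y|>0$, $Y:=X\cap B_y$ and $\Sigma:=Y\cap\partial B_x$. The set $Y$ is convex. Write $|\Sigma|$ for the area of $\Sigma$, and call $|z-x|-\varepsilon$ the *height* of $z$. It suffices to prove (3) for $s<1$.

A slab of width $\eta$ meets a sphere of radius at most 1 in area at most $C\eta$. For $u\in\partial B_x$ we have $|u-y|^2-\varepsilon^2=r^2-2\langle u-x,y-x\rangle$. Since $\partial Y$ lies in the union of $\partial B_y$ and $2d$ hyperplanes,

$$\mathrm{area}\{u\in\partial B_x:\ \mathrm{dist}(u,\partial Y)\le\eta\}\le C\eta/r. \tag{8}$$

**The plan.** Apply Theorem 2.2 to the density of $w\alpha$. Orient each needle in the direction of decreasing $\varphi$, and discard the needles that carry no mass.

By Remarks 2.1 and 3.1, for a.e. $z'\in Y\setminus B_x$ there is $z\in B_x$ with $\varphi(z)-\varphi(z')=|z-z'|$. The equality case of the triangle inequality puts $z$ on the line of the needle through $z'$, before $z'$. Since $B_x$ is convex, a.e. needle therefore has an *exit point* on $\partial B_x$, with all its positive mass before that point and all its negative mass after it.

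Let $\tau$ be arclength measured from the exit point, and let the needle begin at $\tau=-a_q$. Denote the positive and negative parts on the needle by $\mu_q,\nu_q$, and their common mass by $|\nu_q|$. By Remark 2.1, the plan

$$\pi:=\int\frac{\mu_q\otimes\nu_q}{|\nu_q|}\,dq$$

is optimal.

Call a needle *regular* if its exit point is in $\Sigma$. Its part in $Y\setminus B_x$ is then an interval with endpoints $0$ and $b_q$. Let $L_q\le b_q$ be the height at $b_q$, and let $\tau_q(\ell)\ge0$ be the parameter at height $\ell$. The function $\tau_q$ is concave, with $\tau_q'\ge1$. On the set of regular needles, define

$$d\omega(q):=h_q(0)\,\tau_q'(0)\,dq,\qquad F(\ell):=\int\min\Big\{1,\sqrt{\ell/L_q}\Big\}\,d\omega(q).$$

**Claim 2.** *For $0<\ell<1$, we have $F(\ell)\le C\ell^p/r$.*

*Proof of Claim 2.* We first bound how fast regular needles spread, dropping the index $q$. Since $\alpha(B_y)/\alpha(B_x)\le2^dK^2$, the balance of mass on the needle gives $\int_0^bh\le2^dK^4\int_{-a}^0h$. By Remark 2.3,

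$$\int_{-a}^bh\le(1+2^dK^4)\int_{-a}^0h\le\Gamma\,\frac a{a+b}\int_{-a}^bh.$$

So $1+b/a\le\Gamma$. Concavity of $h^{1/(d-1)}$, followed by convexity of $(1+\tau/a)^{d-1}$, gives

$$h(\tau)\le h(0)(1+\tau/a)^{d-1}\le h(0)\big(1+(\Gamma^{d-1}-1)\,\tau/b\big)\qquad(0\le\tau<b). \tag{9}$$

Along the needle, $2\varepsilon\ell+\ell^2=\tau^2+\beta\tau$ for a constant $\beta>0$. Hence $(\tau(\ell)/b)^2\le\ell/L$ for $\ell\le L$.

We next compare areas. By the disintegration and polar coordinates, for a.e. $\ell$ the quantity

$$\Phi(\ell):=\int_{q\text{ regular},\ L_q>\ell}h_q(\tau_q(\ell))\,\tau_q'(\ell)\,dq$$

is the area of the set of points of $Y$ at height $\ell$ that lie on regular needles. These points project radially into $\Sigma$ or to within $\ell$ of $\partial Y$.

Conversely, let $z$ have height $\ell<1$, and suppose that its radial projection $u$ satisfies $B(u,3\sqrt\ell)\subset Y$. Then $z\in Y\setminus B_x$, so almost every such $z$ lies on a needle. Its exit point is within $\sqrt{2\varepsilon\ell+\ell^2}\le2\sqrt\ell$ of $z$, so the needle is regular. By (8),

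$$\big|\Phi(\ell)-|\Sigma|\big|\le C\sqrt\ell/r\quad\text{for a.e. }\ell\in(0,1).$$

Letting $\ell\to0$, Fatou's lemma shows that $\omega$ has total mass at most $|\Sigma|$.

Put $G(\ell):=\int_{L_q>\ell}\sqrt{\ell/L_q}\,d\omega$. By (9) and concavity of $\tau_q$,

$$|\Sigma|-C\sqrt\ell/r\le\Phi(\ell)\le\omega\{L_q>\ell\}+(\Gamma^{d-1}-1)\,G(\ell).$$

Therefore $\omega\{L_q\le\ell\}\le(\Gamma^{d-1}-1)G(\ell)+C\sqrt\ell/r$. The function $F(\ell)=\omega\{L_q\le\ell\}+G(\ell)$ is concave, and $G=2\ell F'$ a.e. We obtain

$$pF(\ell)\le\ell F'(\ell)+C\sqrt\ell/r,\qquad\text{that is,}\qquad(\ell^{-p}F)'\ge-C\ell^{-p-1/2}/r.$$

Integrate from $\ell$ to $1$. Since $p<1/2$ and $F(1)\le|\Sigma|$, the claim follows. ∎

We now bound the mass moved by a distance at most $s$. Consider first a regular needle. If $b\le s$, its whole mass is at most $Csh(0)$, by (9). If $b>s$, concavity gives $h\le2^{d-1}h(0)$ on the part of the needle in $[-s,0]$, so $\mu_q[-s,0]\le Csh(0)$. Also $\nu_q[0,s]/|\nu_q|\le Cs/b$, by Remark 2.3. In both cases the needle contributes at most

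$$Csh(0)\min\{1,s/b\}\le Csh(0)\min\big\{1,\sqrt{s/L}\big\}.$$

So the regular needles contribute at most $CsF(s)$ in total.

On any other needle, the exit point lies outside $Y$. A pair with $|z-z'|\le s$ then has $z'$ within $s$ of both $\partial B_x$ and $\partial Y$. By (8), these pairs have mass at most $Cs^2/r$. Claim 2 gives

$$\pi\{|z-z'|\le s\}\le Cs^{1+p}/r. \tag{10}$$

For small $r$ we need a second bound. In a pair with $|z-z'|\le s$, the point $z$ is within $s$ of $\partial B_x$. On $B_x\cap B_y$ we have $w\le Cr$, so pairs starting there have mass at most $Crs$. If $z\in B_x\setminus B_y$, then $z$ and $z'$ lie on opposite sides of the bisector of $x$ and $y$. Then $z$ also lies in a slab of width $s$, and these pairs have mass at most $Cs^2$. Thus

$$\pi\{|z-z'|\le s\}\le C(rs+s^2). \tag{11}$$

Use (10) if $r\ge s^{p/2}$, and (11) otherwise. ∎

## 5. Limits of Stability Under Sampling

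We now show that the gain over $2/d$ must vanish as $K$ grows, even for estimating one transformed distance.

**Theorem 5.1 (Minimax lower bound).** *There are $K_0=K_0(d)$ and points $x,y\in[0,1]^d$, depending only on $d,\varepsilon$, with the following property. For $K\ge K_0$ and $n\ge n_0(d,\varepsilon,K)$, every estimator $T$ based on $n$ samples satisfies*

$$\sup_{\alpha\in\mathcal P_K}\mathbb E\big|T-d^{(\varepsilon)}_\alpha(x,y)\big|\ge c(d,\varepsilon,K)\,n^{-2/d-26K^{-1/(5d)}}.$$

Together with Theorem 4.2, this proves (1).

**Corollary 5.2 (The exponent depends on $K$).** *For every $K\ge1$ there are $K'>K$ and $\delta>0$ such that $\mathcal R_n(K')\ge n^\delta\,\mathcal R_n(K)$ for all large $n$. Moreover, no estimator satisfies Theorem 4.1 with an exponent that exceeds $2/d$ and is independent of $\Lambda$.*

*Proof.* Choose $K'>\max\{K,K_0\}$ with $26(K')^{-1/(5d)}<c_dK^{-4(d-1)}$. For the second assertion, use Remark 3.2 and take $K$ large in Theorem 5.1. ∎

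### 5.1. The Proof of Theorem 5.1

We place many small transport problems along $\partial B_x$. Their costs will nearly add up, provided that the surrounding mass is transported around them. A hierarchy of small, dense balls, called guards, enforces this.

Let $R:=\lfloor(K/6)^{1/(5d)}\rfloor$ and $A:=R^{5d}$. We choose $K_0$ so that $R$ is large in terms of $d$. Until the last paragraph of the proof, $c$ and $C$ depend only on $d$.

Choose $x,y$ symmetric about the center of the cube, with $y-x=\varepsilon e_d$. Then $B_x\cup B_y\subset X$. Translate coordinates so that $y=0$.

**Lemma 5.3 (Prescribing the difference).** *Let $g$ satisfy $1\le g\le3A$ on $B_x$, $1\le-g\le3A$ on $B_y\setminus B_x$, $g=0$ elsewhere, and $\int g=0$. Let $\alpha$ have density proportional to the function $f$ that equals $g/2$ on $B_x\setminus B_y$, $|g|$ on $B_y$, and $1$ on the rest of $X$. Then $\alpha\in\mathcal P_K$ and*

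$$d^{(\varepsilon)}_\alpha(x,y)=\|g\|/Z,\qquad Z:=\int_{B_y}|g|\le3A.$$

*Proof.* We have $1/2\le f\le3A$ and $6A\le K$, so $\alpha\in\mathcal P_K$. Also $g=f\,(2\cdot1_{B_x}-1_{B_y})$. Thus $\int g=0$ means $\int_{B_x}f=Z/2$, and $m_\alpha(x)-m_\alpha(y)$ has density $g/Z$. ∎

**The guards.** Fix an integer $J\ge0$, to be chosen later. Put

$$\ell_k:=\varepsilon R^{-k-2},\qquad h_k:=\ell_{k+1}/4.$$

The *cell* of level 0 is the cube of side $\ell_0$ centered at the origin of $\mathbb R^{d-1}$. For a cell $Q$ of level $k$, let $Q^{(i)}$ be the concentric cube of side $\ell_k-2i\ell_{k+1}$. The children of $Q$ are the $(R-6)^{d-1}$ cubes of side $\ell_{k+1}$ that tile $Q^{(3)}$. We stop at level $J$.

Parametrize $\partial B_x$ near $0$ by $\zeta(\xi):=(\xi,\sqrt{\varepsilon^2-|\xi|^2}-\varepsilon)$. Over the level 0 cell, this graph has slope at most $\sqrt d\,R^{-2}$. So its last coordinate varies by at most $h_k/40$ over a cell of level $k$.

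Each cell $Q$ of level $k\le J$ has two kinds of *guards*, all balls of radius $h_k/100$:

- *sinks*, centered at $\zeta(\xi)+\frac{h_k}{20}e_d$ for the vertices $\xi$ of $Q^{(1)}$;
- *sources*, centered at $\zeta(\xi)-\frac{h_k}{20}e_d$ for the vertices $\xi$ of $Q^{(2)}$.

Sinks lie in $B_y\setminus B_x$, and sources lie in $B_x\cap B_y$. For a guard $G$ of level $k$, put $h_G:=h_k$. Put $\sigma_G:=1$ for a source and $\sigma_G:=-1$ for a sink. For a cell $Q$ of level $J$, let $v_Q$ be the image of its center under $\zeta$. The margins between the cubes give:

**(S)** The center of a guard of level $k$ is at distance at least $4h_k$ from the center of every other guard of level $\ge k$, and from every $v_Q$.

A function $\varphi$ *respects* a guard $G$ with center $o$ if $\sigma_G\varphi(o)\ge h_G/2$.

**Lemma 5.4 (Shielding).** *Let $\varphi$ be 1-Lipschitz and respect all guards of a cell $Q$ of level $k$. Let $v=\zeta(\xi)+\tau e_d$ with $\xi\in Q^{(3)}$ and $|\tau|\le h_k/20$. Then*

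$$|\varphi(z)|\le|z-v|-h_k/4\qquad\text{whenever }|z-v|\ge R^2\ell_k.$$

*Proof.* Let $o_i$ be the centers of the sinks of $Q$. Some convex combination $\bar v=\sum\lambda_io_i$ has horizontal coordinate $\xi$, and then $|v-\bar v|\le h_k/8$. We have

$$\min_i|z-o_i|^2\le|z-\bar v|^2+\sum_i\lambda_i|o_i-\bar v|^2\le|z-\bar v|^2+d\ell_k^2.$$

Since $|z-\bar v|\ge R^2\ell_k/2$, it follows that

$$\min_i|z-o_i|\le|z-\bar v|+d\ell_k/R^2\le|z-v|+h_k/4.$$

As $\varphi(o_i)\le-h_k/2$, this bounds $\varphi(z)$ from above. The sources bound it from below in the same way. ∎

**The background density.** Let $g_0:=1_{B_x}-c_01_{B_y\setminus B_x}$, where $c_0=c_0(d)\ge1$ makes $\int g_0=0$. For 1-Lipschitz $\varphi$ on $X$, define

$$\mathcal J(\varphi):=\int\varphi g_0-A\sum_G\int_G(h_G-\sigma_G\varphi)_+.$$

The first term is bounded, and the penalty tends to infinity with $|\varphi(0)|$. By the Arzelà–Ascoli theorem, $\mathcal J$ has a maximizer $\varphi_*$.

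We can write $\mathcal J(\varphi)=\min_u\mathcal L(\varphi,u)$, where

$$\mathcal L(\varphi,u):=\int\varphi g_0+\sum_G\int_Gu\,(\sigma_G\varphi-h_G)$$

and $u$ ranges over the weak-* compact convex set $\{0\le u\le A\}\subset L^\infty(X)$. The function $\mathcal L$ is affine and continuous in each variable. By the minimax theorem (Sion, 1958), some $u_*$ satisfies $\sup_\varphi\mathcal L(\varphi,u_*)=\mathcal J(\varphi_*)$. Set

$$g_*:=g_0+\sum_G\sigma_Gu_*1_G.$$

Then $\mathcal L(\varphi,u_*)$ equals $\int\varphi g_*$ minus a constant. Its supremum is finite, so $\int g_*=0$. Since $\mathcal L(\varphi,u_*)\ge\mathcal J(\varphi)$, every 1-Lipschitz $\varphi$ satisfies

$$\int\varphi g_*\ge\|g_*\|-\big(\mathcal J(\varphi_*)-\mathcal J(\varphi)\big). \tag{12}$$

**Claim 3.** *The maximizer $\varphi_*$ respects every guard.*

*Proof of Claim 3.* Otherwise, take a guard $G$ of least level $k$ that is not respected. Let $o$ be its center and $h:=h_k$. Suppose that $G$ is a sink. Then $\delta:=\varphi_*(o)+h>h/2$. Put

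$$\varphi:=\min\{\varphi_*,\ |\cdot-o|-h\},\qquad\text{so that}\quad0\le\varphi_*-\varphi\le\delta.$$

If $k\ge1$, apply Lemma 5.4 to the parent cell with $v=o$. It shows that $\varphi=\varphi_*$ outside the ball about $o$ of radius $R^2\ell_{k-1}=4R^4h$. If $k=0$, the ball of radius $4R^4h=\varepsilon R$ contains the support of $g_0$. In either case, replacing $\varphi_*$ by $\varphi$ lowers the first term of $\mathcal J$ by at most $C\delta R^{4d}h^d$.

No sink penalty increases, because $\varphi\le\varphi_*$. No source penalty changes, because (S) gives $|z-o|-h\ge h_{G'}$ on each source $G'$. On $G$ itself, $h+\varphi_*\ge\delta-h/100$ and $h+\varphi\le h/100$. So the penalty falls by at least $cA\delta h^d$. Since $A=R^{5d}$ and $R$ is large, $\mathcal J(\varphi)>\mathcal J(\varphi_*)$, a contradiction.

If $G$ is a source, use $\max\{\varphi_*,h-|\cdot-o|\}$ in the same way. ∎

**The perturbations.** Let $E_\pm$ and $F_\pm$ be the balls of radius $1/40$ centered at $\pm\frac12e_1-\frac1{20}e_d$ and $\pm\frac12e_1+\frac1{20}e_d$, respectively. Let $V$ be their common volume. For $\theta\in[-1,1]$, put

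$$\chi_\theta:=(1+\theta)1_{E_+}+(1-\theta)1_{E_-}-1_{F_+}-1_{F_-},\qquad\Psi(\theta):=\|\chi_\theta\|.$$

Vertical transport gives $\Psi(0)\le V/5$. The function equal to $-z_d\pm\frac14$ on $E_\pm\cup F_\pm$ is 1-Lipschitz, and its integral against $\chi_\theta$ is $V/5+V\theta/2$. By symmetry,

$$\Psi(\theta)\ge\Psi(0)+V|\theta|/2. \tag{13}$$

There are $N:=(R-6)^{(d-1)J}$ cells of level $J$, and from now on $Q$ ranges over these. Put $t:=h_J/20$. For $\boldsymbol\theta=(\theta_Q)\in[-1,1]^N$, define

$$g_{\boldsymbol\theta}(z):=g_*(z)+A\sum_Q\chi_{\theta_Q}\big((z-v_Q)/t\big).$$

The balls $B(v_Q,t)$ are more than $2t$ apart, and they miss the guards by (S). By the slope bound, the copies of $E_\pm$ lie in $B_x\cap B_y$ and the copies of $F_\pm$ lie in $B_y\setminus B_x$. So Lemma 5.3 yields measures $\alpha_{\boldsymbol\theta}\in\mathcal P_K$. Neither $Z$ nor the normalizing constant $\int_Xf$ depends on $\boldsymbol\theta$.

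**Claim 4.** *For every $\boldsymbol\theta$,*

$$0\le\|g_*\|+At^{d+1}\sum_Q\Psi(\theta_Q)-\|g_{\boldsymbol\theta}\|\le CNR^{3d+3}t^{d+1}.$$

*Proof of Claim 4.* The first inequality is the triangle inequality. For the second, let $\psi_Q$ be a potential for $\chi_{\theta_Q}$ with $\psi_Q(0)=0$. Put $\psi(z):=t\psi_Q((z-v_Q)/t)$ on $B(v_Q,t)$. Then $|\psi|\le t$, and $\psi$ is 1-Lipschitz on the union of these balls.

Let $\psi^-\le\psi^+$ be its smallest and largest 1-Lipschitz extensions to $X$. With $D(z):=\min_Q|z-v_Q|$, they satisfy

$$\psi^+\ge D-2t,\qquad\psi^-\le-(D-2t).$$

Let $\varphi:=\min\{\psi^+,\max\{\varphi_*,\psi^-\}\}$. This is a 1-Lipschitz extension of $\psi$. On each guard $G$ we have $D-2t\ge h_G$ by (S), so no penalty of $\varphi$ exceeds that of $\varphi_*$.

Where $D\ge R^2\ell_J=80R^3t$, Claim 3 and Lemma 5.4 give $|\varphi_*|\le D-5t$. Hence $\varphi=\varphi_*$ there. The remaining set has volume at most $CN(R^3t)^d$. On it $|\varphi|+|\varphi_*|\le CR^3t$, because $\varphi(v_Q)=0$ and $\varphi_*$ takes both signs on the guards of $Q$. Therefore

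$$\mathcal J(\varphi_*)-\mathcal J(\varphi)\le CN(R^3t)^{d+1}.$$

Finally, $\|g_{\boldsymbol\theta}\|\ge\int\varphi g_{\boldsymbol\theta}=\int\varphi g_*+At^{d+1}\sum_Q\Psi(\theta_Q)$, and (12) gives the claim. ∎

**Two priors.** Let $P$ be a best uniform approximation of $\Psi$ on $[-1,1]$ by a polynomial of degree at most $R$, and let $\eta$ be its error. Markov's polynomial inequality gives $|P''|\le CR^4$. By (13), for $0\le\theta\le1$,

$$V\theta\le\Psi(\theta)+\Psi(-\theta)-2\Psi(0)\le4\eta+CR^4\theta^2.$$

Taking $\theta$ to be a small multiple of $R^{-4}$ shows that $\eta\ge cR^{-4}$. The Hahn–Banach and Riesz theorems then give probability measures $\nu_0,\nu_1$ on $[-1,1]$ that have equal moments up to order $R$ and satisfy $\int\Psi\,d(\nu_1-\nu_0)=2\eta$.

Let $\mathbb P_i$ be the law of $n$ samples from $\alpha_{\boldsymbol\theta}$ when $\boldsymbol\theta\sim\nu_i^{\otimes N}$. Choose the least $J$ for which

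$$t^d\le(2Kn)^{-1-1/R}. \tag{14}$$

Let $n_Q$ count the samples in the copy of $E_+\cup E_-$ at $v_Q$. The likelihood is a polynomial in $\boldsymbol\theta$, of degree $n_Q$ in $\theta_Q$. So the densities of $\mathbb P_0$ and $\mathbb P_1$ agree wherever all $n_Q\le R$. Each copy has probability at most $Kt^d$, and $N\le t^{-d}$. By (14),

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le N(nKt^d)^{R+1}\le(nK)^{R+1}t^{dR}\le\tfrac12. \tag{15}$$

Put $\Delta:=At^{d+1}N\eta$ and $M_i:=\|g_*\|+At^{d+1}N\int\Psi\,d\nu_i$, so that $M_1-M_0=2\Delta$. Since $5d-4>3d+3$, the error in Claim 4 is at most $\Delta/4$. Also $N\to\infty$ as $n\to\infty$. For large $n$, Chebyshev's inequality therefore gives $\big|\|g_{\boldsymbol\theta}\|-M_i\big|\le\Delta/2$ with probability at least $7/8$ under $\nu_i^{\otimes N}$.

Given an estimator $T$, guess the index $i$ for which $M_i$ is nearer to $ZT$. By (15), this guess is wrong with probability at least $1/4$ under one of the two priors. Under that prior, with probability at least $1/8$,

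$$\big|T-d^{(\varepsilon)}_{\alpha_{\boldsymbol\theta}}(x,y)\big|\ge\frac\Delta{2Z}\ge\frac{\eta Nt^{d+1}}6.$$

We now let constants depend on $d,\varepsilon,K$. The number $t$ is a constant multiple of $R^{-J}$, and $R-6\ge R^{1-12/R}$. Hence $Nt^{d+1}\ge ct^{2+12d/R}$. Minimality of $J$ gives $t\ge cn^{-(1+1/R)/d}$. The worst-case risk is thus at least

$$c\,n^{-(2/d+12/R)(1+1/R)}\ge c\,n^{-2/d-13/R}.$$

Since $R\ge\frac12K^{1/(5d)}$, the theorem follows. ∎

## 6. Conclusions

For Euclidean doubling measures in dimension $d\ge5$, one iteration of the WT at a fixed scale has sampling error $O(n^{-2/d})$. No estimator attains a larger exponent for all such measures. For densities on the cube with values in $[1/K,K]$ the exponent is strictly larger, and for large $K$ the excess lies between two negative powers of $K$.

These two powers do not match, and we have not determined the exact exponent for any given $K$. Our lower bound also leaves open the case of nearly uniform densities. Other natural questions concern smooth densities and scales $\varepsilon$ that shrink with $n$.

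## References

Armstrong, S., Silvestre, L., and Smart, C. Partial regularity of solutions of fully nonlinear, uniformly elliptic equations. *Comm. Pure Appl. Math.*, 65:1169–1184, 2012.

Bronshtein, E. M. ε-entropy of convex sets and functions. *Siberian Math. J.*, 17:393–398, 1976.

Dudley, R. M. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40:40–50, 1969.

Hundrieser, S., Staudt, T., and Munk, A. Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. H. Poincaré Probab. Statist.*, 2024. arXiv:2202.10434.

Jin, K., Mémoli, F., Smith, Z., and Wan, Z. The Wasserstein transform. Expanded version, arXiv:1810.07793.

Kato, K. and Wang, B. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.

Klartag, B. Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.*, 249, 2017. arXiv:1408.6322.

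Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253, 1999.

Liang, T. On the minimax optimality of estimating the Wasserstein metric. arXiv:1908.10324, 2019.

Lin, F.-H. Second derivative $L^p$-estimates for elliptic equations of nondivergent type. *Proc. Amer. Math. Soc.*, 96:447–451, 1986.

Manole, T. and Niles-Weed, J. Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.*, 2024. arXiv:2106.13181.

Mémoli, F., Smith, Z., and Wan, Z. The Wasserstein transform. In *ICML*, 2019.

Mooney, C. A proof of the Krylov–Safonov theorem without localization. arXiv:1811.04914, 2018.

Niles-Weed, J. and Rigollet, P. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28:2663–2688, 2022.

Sion, M. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.

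Staudt, T. and Hundrieser, S. Convergence of empirical optimal transport in unbounded settings. arXiv:2306.11499, 2023.

Villani, C. *Topics in Optimal Transportation*. American Mathematical Society, 2003.
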